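# What Does an Additional Objective Cost If There Is No Trade-Off?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Problems with many objectives are considered hard for two reasons: the Pareto front grows, and the dominance relation gives less guidance. We isolate the second effect and measure it. We consider $k$ linear objectives on $\{0,1\}^n$ that share the same unique optimum, so that the Pareto front is a single point. Global SEMO solves every such problem in expected time $O(n^{2k})$, and in time $O(n\log n)^k$ if the weights are polynomially bounded integers. Our main result is that the exponent of the second bound is asymptotically optimal. For $k\to\infty$ with $k=n^{o(1)}$, one can add $k-1$ such objectives to ONEMAX so that the expected runtime rises from $\Theta(n\log n)$ to $n^{(1-o(1))k}$. In contrast, for polynomially bounded integer weights, the SMS-EMOA with any population size $\mu$ needs expected time $O(\mu kn\log n)$.

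**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms, Performance

**Keywords:** Many-objective optimization, Linear functions, Running time analysis

## 1. MOTIVATION

Evolutionary algorithms that work well for two or three objectives often deteriorate when more objectives are added [16]. Brockhoff, Friedrich, Hebbinghaus, Klein, Neumann, and Zitzler [3] recall the two usual explanations. The Pareto front may become larger, and the dominance relation may lose its ability to guide the search. The first concerns the size of the output and affects every algorithm. The second concerns the search itself. It is natural to ask how much runtime the second effect can cost on its own.

The rigorous study of added objectives began with [3, 4]. There, one additional objective makes a plateau function either easier or exponentially harder for Global SEMO. The harmful objective of [3] is deceptive: it leads away from the original optimum. Decomposing an objective can also help or harm [11]. These results show that both directions occur, but they do not determine how the runtime on a natural class of problems depends on the number of objectives.

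Later work on many objectives has mostly considered large fronts. Teytaud [15] gave lower bounds for approximating whole Pareto sets in continuous domains. Zheng and Doerr [19] proved that the NSGA-II has exponential difficulties in covering the front of a many-objective problem in which every solution is Pareto optimal. Wietheger and Doerr [17], improving on [13], obtained upper bounds for several algorithms on the standard benchmarks. Up to small polynomial factors, their bounds equal the size of the largest set of incomparable solutions. They are nearly tight when this size is close to that of the front, a property that has recently guided the design of new benchmarks [8]. Wietheger and Doerr take their results as a hint that the loss of performance is caused by the size of the front rather than by particular algorithmic difficulties. Lower bounds that require an understanding of the population of Global SEMO are difficult even for two objectives; see Doerr, Krejca, and Opris [7].

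This paper removes both the large front and the deception. We consider $k$ linear objectives with the same unique optimum. The (1+1) EA solves each of them in expected time $O(n\log n)$ [9]. Every one-bit step towards the optimum improves all objectives, and adding objectives never changes the Pareto set. Two such functions were studied by Janett and Lengler [12] in a dynamic single-objective setting. For the multi-objective setting, we show that

(i) Global SEMO needs expected time $O(n^{2k})$ for arbitrary weights, and $O(n\log n)^k$ for polynomially bounded integer weights. The first bound holds although two objectives can already have exponentially many incomparable solutions;

(ii) for all sufficiently large $k$ and all $n\ge k^2$, one can add $k-1$ objectives with weights in $\{1,n+1\}$ to ONEMAX such that, with probability at least $1/2$, Global SEMO needs at least
$$(n/k^2)^{(1-O(\log\log k/\log k))\,k}$$
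steps;

(iii) for polynomially bounded integer weights, the SMS-EMOA with any population size $\mu$ needs expected time $O(\mu kn\log n)$.

Statement (ii) is the main result. Together with (i), it determines the worst case for polynomially bounded integer weights to be $n^{(1+o(1))k}$ when $k\to\infty$ and $k=n^{o(1)}$. In this sense, an additional objective costs a factor of $n$ even if there is no trade-off. To our knowledge, no lower bound of order $n^{\Omega(k)}$ was known for linear objectives with a Pareto front of bounded size.

Sec. 2 introduces the problems and Sec. 3 the algorithms. Statements (i), (ii), and (iii) are proved in Sec. 4, 5, and 6, respectively. Sec. 7 discusses the limits of the results.

## 2. AGREEING OBJECTIVES: FOUNDATIONS AND EFFECTS

We maximize $f=(f_1,\dots,f_k)\colon\{0,1\}^n\to\mathbb R^k$. A solution $x$ *weakly dominates* $y$ if $f_i(x)\ge f_i(y)$ for all $i$. It *dominates* $y$ if, in addition, $f(x)\ne f(y)$. Two solutions are *incomparable* if neither weakly dominates the other. The solutions that are not dominated by any solution form the *Pareto set*, and their objective vectors form the *Pareto front*. We write $|x|_1$ and $|x|_0$ for the numbers of ones and zeros of $x$, so that $\text{ONEMAX}(x)=|x|_1$.

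We call $f$ an *agreeing linear problem* if
$$f_i(x)=\sum_{j=1}^n w_{ij}x_j\qquad\text{with all } w_{ij}>0 .$$
Any family of linear functions with a common unique optimum takes this form after complementing some bits and subtracting constants. The Pareto set is $\{1^n\}$.

Agreeing objectives may still rank other solutions very differently. For example, let $w_{1j}=2^{n+1}+2^j$ and $w_{2j}=2^{n+1}-2^j$. Then any two distinct solutions with the same number of ones are incomparable. Upper bounds based on the largest incomparable set are therefore exponential already for $k=2$.

Our lower bounds use much simpler weights. Partition the bit positions into non-empty *blocks* $B_1,\dots,B_q$, and let $c_i(x)$ be the number of ones of $x$ in $B_i$. We add one objective per block to ONEMAX:
$$\text{BLOCKS}(x):=\bigl(|x|_1,\ n\,c_1(x)+|x|_1,\ \dots,\ n\,c_q(x)+|x|_1\bigr).$$
This is an agreeing linear problem with $k=q+1$ objectives and weights in $\{1,n+1\}$.

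**LEMMA 1.** *On* BLOCKS, *$x$ weakly dominates $y$ if and only if $c_i(x)\ge c_i(y)$ for all $i$.*

*Proof.* The condition is clearly sufficient. If $c_i(x)<c_i(y)$, then $y\ne 0^n$ and hence $|x|_1-|y|_1\le n-1$. It follows that $n\,c_i(x)+|x|_1<n\,c_i(y)+|y|_1$. □

The effect of the added objectives can be seen in a mutation that gains a one in some block and loses a one in another. For ONEMAX, parent and offspring have the same value, and one replaces the other. For BLOCKS, they are incomparable, and both may be kept. On the other hand, a mutation that only gains ones removes its parent and possibly many other solutions. The runtime depends on the balance between these two kinds of steps.

## 3. ALGORITHMS

Throughout, *mutation* means flipping each bit independently with probability $1/n$. As in [3], our main object is Global SEMO [10, 13].

**ALGORITHM 1.** *Global SEMO*

1. Let $P$ consist of one uniformly random solution.
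2. Repeat
   - Select a parent $x\in P$ uniformly at random and create $y$ by mutating $x$.
   - Unless a member of $P$ dominates $y$, remove all members that $y$ weakly dominates and insert $y$.

The members of $P$ are always pairwise incomparable. For $k=1$, the algorithm is the (1+1) EA.

For comparison, we consider the SMS-EMOA [1] with mutation only. The *hypervolume* [20] of a population is the volume of the union of the boxes $\prod_i[-1,f_i(x)]$ over its members $x$. Its first *front* consists of the members not dominated by other members. The later fronts are obtained by removing the first and repeating.

**ALGORITHM 2.** *SMS-EMOA*

1. Let the multiset $P$ consist of $\mu$ uniformly random solutions.
2. Repeat
   - Select $x\in P$ uniformly at random, mutate it, and add the offspring to $P$.
   - From the last front, delete a member whose deletion reduces the hypervolume of that front the least.

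On an agreeing linear problem, the *optimization time* is the number of solutions created up to and including the first creation of $1^n$.

## 4. ADDING OBJECTIVES TO A LINEAR FUNCTION

The usual way to obtain an upper bound is to identify a useful parent and to bound the population size. We need neither. Instead, we show that every parent increases a weighted hypervolume in expectation. The weighting follows the logarithmic scale that underlies multiplicative drift [6].

**THEOREM 1.** *For an agreeing linear problem, let*
$$L_i:=\min\Bigl\{n,\ 1+\ln\frac{f_i(1^n)}{\min_j w_{ij}}\Bigr\}.$$
*The expected optimization time of Global SEMO is at most $1+e\prod_{i=1}^k (nL_i)$. The same bound holds for every other rule of selecting the parent from $P$.*

*Proof.* Let $d_i(x):=f_i(1^n)-f_i(x)$ be the total weight of the zeros of $x$. For $t\in[0,f_i(1^n))$, let $t^+$ be the smallest value of $d_i$ that is strictly larger than $t$. Let $\nu_i$ be the measure on this interval with density $1/t^+$.

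We first show that $\nu_i$ has total mass at most $L_i$. Since $t^+\ge\max\{t,\min_j w_{ij}\}$, integration gives the logarithmic bound. For the other bound, sort the weights so that $w_{i1}\le\dots\le w_{in}$, and cut the interval into consecutive pieces of lengths $w_{i1},\dots,w_{in}$. If $t$ lies in the $j$th piece, then $t^+$ exceeds the sum of the first $j-1$ weights. As $t^+$ is a sum of weights, it includes one of index at least $j$, and so $t^+\ge w_{ij}$. Thus each piece has mass at most $1$.

Call a point $t\in\prod_i[0,f_i(1^n))$ *covered* if some $z\in P$ satisfies $d_i(z)\le t_i$ for all $i$. Let $V$ be the measure of the covered set under $\nu_1\times\dots\times\nu_k$. Then $V$ never decreases, and $V\le\prod_i L_i$.

Consider any parent $x\ne1^n$, and let $Z$ be the set of its zero positions. Suppose that $y$ arises by flipping exactly a non-empty set $S\subseteq Z$. No point of the box $\prod_i[d_i(y),d_i(x))$ was covered before, because a member covering it would dominate $x$. After the step, the whole box is covered. On its $i$th side, the density is at least $1/d_i(x)$. Hence $V$ grows by at least
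$$\prod_{i=1}^k\ \sum_{j\in S}\frac{w_{ij}}{d_i(x)} .$$
Every $S\subseteq Z$ with $1\le|S|\le k$ occurs with probability at least $1/(en^k)$. The entries of every tuple $(j_1,\dots,j_k)\in Z^k$ form such a set. Expanding the products, we see that the expected increase of $V$ is at least
$$\frac1{en^k}\sum_{(j_1,\dots,j_k)\in Z^k}\ \prod_{i=1}^k\frac{w_{ij_i}}{d_i(x)}=\frac1{en^k}.$$
This holds in every step until $1^n$ is found. Since $V\le\prod_iL_i$, the expected number of these steps is at most $en^k\prod_i L_i$. □

In particular, the expected optimization time is always at most $1+en^{2k}$. For integer weights in $\{1,\dots,W\}$, it is at most $1+e\,(n(1+\ln(nW)))^k$.

## 5. ADDING OBJECTIVES TO ONEMAX

The proof of Theorem 1 waits for up to $k$ simultaneous bit flips, although a single flip already improves all objectives. It may therefore seem wasteful. We now show that its exponent is nearly attained.

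We single out the first $m$ blocks and call them *marked*.

**THEOREM 2.** *There are constants $\rho_0,C>0$ such that the following holds. Let all marked blocks have size $b$, and put*
$$\rho:=\frac{mb}{n},\qquad \lambda:=\ln\frac1\rho,\qquad \delta:=\frac{\ln\lambda}{\lambda}.$$
*Assume that $\rho\le\rho_0$, that $b\ge1/\rho$, and that every block, marked or not, has size at most $\rho^4n$. Then, with probability at least $1/2$, the optimization time of Global SEMO on* BLOCKS *is at least $(b/256)^{(1-C\delta)m}$.*

The idea is as follows. Marked bits flip rarely. In the meantime, the best solutions multiply at a constant rate by exchanging ones between unmarked blocks. An improvement in a marked block appears once there are roughly $1/\rho$ of them. Because their growth is exponential, the waiting time hardly depends on which marked blocks we wish to improve.

The population therefore approaches each prescribed target almost as fast as it can advance at all. If the solution reaching a target exceeded it in many blocks, we could raise the target and gain progress without waiting. The overall speed limit leaves little room for such gains. Thus most targets are met exactly in most blocks, which requires many different solutions.

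**Parameters.** Until the end of the proof of Theorem 2, its assumptions are in force and $\rho_0$ is sufficiently small. All constants hidden in $O(\cdot)$ are absolute. Define
$$\gamma:=(1-e^{-1/2})^2,\qquad \theta:=\ln\frac\delta\rho,\qquad M:=\Bigl\lceil\frac{24}{\delta\rho}\Bigr\rceil,$$
$$\psi(a):=\sum_{i=1}^{\min\{a,M\}-1}\frac1i,\qquad \kappa:=\psi(M)+2 .$$
We have $\ln(1/\delta)\le\ln\lambda=\delta\lambda$ and $\kappa=\ln M+O(1)$. Hence
$$\theta\ge(1-\delta)\lambda,\qquad \kappa\le(1+O(\delta))\lambda. \tag{1}$$
The bound on the block sizes gives $m\ge\rho^{-3}$ and $n\ge\rho^{-4}$. Since $1/\delta\le\lambda$ and $M=O(\lambda/\rho)$, we also have
$$2M\kappa\rho^4\le\frac{\delta\rho}{24},\qquad \delta m-1\ge64M^2\kappa,\qquad b\ge\delta^{-2}. \tag{2}$$

Call $x$ *balanced* if $\bigl||x|_1-n/2\bigr|\le\delta n$. For balanced $x$, the probability that mutation flips at least one zero and at least one one is
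$$\bigl(1-(1-1/n)^{|x|_0}\bigr)\bigl(1-(1-1/n)^{|x|_1}\bigr)=\gamma\pm O(\delta). \tag{3}$$

**Measuring time.** Let $P_t$ be the population after $t$ steps. We give the step starting from $P_t$ the *duration* $1/|P_t|$, so that every member is selected at rate one. A related change of time is used in [7]. For a function $F$ on populations, define its *drift* by
$$DF(P):=\sum_{x\in P}\mathrm E\bigl[F(P')-F(P)\mid\text{the parent is }x\bigr],$$
where $P'$ is the next population. Let $T$ be a stopping time with finite expectation, and let $F_t$ be chosen from a finite family based on the history up to $P_t$. Conditioning on this history gives
$$\mathrm E\sum_{t<T}\bigl(F_t(P_{t+1})-F_t(P_t)\bigr)=\mathrm E\sum_{t<T}\frac{DF_t(P_t)}{|P_t|}. \tag{4}$$

**The speed limit.** We use sums of exponentials, a standard tool for branching random walks [2] and for populations [5]. Let $\sigma(x):=\sum_{j\le m}c_j(x)$ and
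$$\Phi(P):=\frac1\theta\ln\sum_{x\in P}e^{\theta\sigma(x)},\qquad \Gamma(P):=\ln\sum_{x\in P}e^{\left||x|_1-n/2\right|}.$$

**LEMMA 2.** *Always $D\Gamma(P)\le6$. If all members of $P$ are balanced, then $D\Phi(P)\le\beta$, where $\beta=(1+O(\delta))\gamma/\lambda$.*

*Proof.* We use $\ln Q'-\ln Q\le(Q'-Q)/Q$. If $K$ bits flip, the term of the offspring in the sum defining $\Gamma$ is at most $e^K$ times that of its parent. Since $\mathrm E[e^K]\le e^{e-1}<6$, summing over the parents proves the first claim.

Now let $Q:=\sum_{x\in P}e^{\theta\sigma(x)}$, and fix a parent $x$. Exactly $s$ marked bits flip with probability at most $\rho^s$. Steps with $s\ge1$ thus contribute at most
$$e^{\theta\sigma(x)}\sum_{s\ge1}(\rho e^\theta)^s=e^{\theta\sigma(x)}\frac{\delta}{1-\delta}$$
to the expected increase of $Q$.

If no marked bit flips, parent and offspring have the same term. Then $Q$ can increase only if the offspring is inserted and the parent stays. This requires that both a zero and a one flip. By (3), these steps contribute at most $(\gamma+O(\delta))e^{\theta\sigma(x)}$. Summing over $x$ gives $D\Phi(P)\le(\gamma+O(\delta))/\theta$, and (1) completes the proof. □

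**Progress towards a target.** A *target* is a vector $u$ of $m$ non-negative integers. The following notions depend on $u$.

- The *profile* of $x$ is the vector $(\min\{c_j(x),u_j\})_{j\le m}$. The *level* of $x$ is the sum of its entries.
- A marked block $j$ is *open* for $x$ if $c_j(x)<u_j$.
- The *leaders* are the members of $P$ of maximum level. We denote this level by $\ell$, the number of leaders by $a$, and the number of their distinct profiles by $h$.

Counting the solutions on the best level is a familiar technique [18, 7]. The difficulty here is the rest of the population. It may be huge, and an offspring from a lower level may remove all leaders at once. To do so without raising $\ell$, however, the offspring must reproduce their profile exactly. The next lemma shows that this is much less likely than reaching their level.

**LEMMA 3.** *Let $u_j\le3b/4$ for all $j$. Let $v$ be the profile of a solution with level $\ell$ and at least $\delta m$ open blocks. If $y$ is obtained by mutating a solution $x$ of level less than $\ell$, then*
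$$\Pr[y\text{ has profile }v]\le\frac{32}{\delta m-1}\Pr[y\text{ has level }\ell].$$

*Proof.* Let $Y$ be the profile of $y$. Its entries are independent. Put $\xi_j:=c_j(y)-c_j(x)$ and
$$\pi_j(s):=\binom{b-c_j(x)}{s}n^{-s}\quad(s\ge0),\qquad \pi_j(s):=\binom{c_j(x)}{-s}n^{s}\quad(s<0).$$
By a union bound, $\Pr[\xi_j=s]\le\pi_j(s)$ for all $s$, and $\Pr[\xi_j\ge s]\le\pi_j(s)$ for $s\ge0$. By considering mutations that flip exactly $|s|$ bits of the block, we get
$$\Pr[\xi_j=s]\ge(1-1/n)^b\,\pi_j(s)\ge\pi_j(s)/2 .$$

Choose a marked block $i$ that maximizes $r:=v_i-c_i(x)$. Since $x$ has level less than $\ell$ and $v\le u$, we have $r\ge1$. Then
$$\Pr[Y_i=v_i]\le\pi_i(r)\le\frac{b}{rn}\,\pi_i(r-1)\le\frac{2b}{rn}\Pr[Y_i=v_i-1].$$

Now let $j\ne i$ satisfy $v_j<u_j$, and put $s:=v_j-c_j(x)\le r$. If $s\ge0$, then
$$\frac{\pi_j(s+1)}{\pi_j(s)}=\frac{b-v_j}{(s+1)n}\ge\frac{b}{8rn}.$$
If $s<0$, the ratio is at least $1$, so the same lower bound holds. Therefore
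$$\Pr[Y_j=v_j]=\Pr[\xi_j=s]\le\frac{8rn}{b}\,\pi_j(s+1)\le\frac{16rn}{b}\Pr[Y_j=v_j+1].$$

By independence, $\Pr[Y=v]\le32\Pr[Y=v-\mathbf e_i+\mathbf e_j]$, where $\mathbf e_i$ and $\mathbf e_j$ are unit vectors. There are at least $\delta m-1$ choices of $j$, and they give distinct profiles of level $\ell$. Summing over them proves the claim. □

We measure the progress towards $u$ by
$$\Psi_u(P):=\ell+\frac1\kappa\Bigl(\psi(a)+\frac{\min\{h,M\}}{M}\Bigr).$$
The term in parentheses lies in $[0,\kappa-1]$. In particular, $\ell\le\Psi_u(P)\le\ell+1$.

**LEMMA 4.** *Let $u_j\le3b/4$ for all $j$. Suppose that all members of $P$ are balanced and that every leader has at least $\delta m$ open blocks. Then $D\Psi_u(P)\ge\alpha$, where $\alpha=(1-O(\delta))\gamma/\lambda$.*

*Proof.* By (1), it suffices to show that the drift of $\kappa\Psi_u$ is at least $\gamma-O(\delta)$.

By Lemma 1, profiles are monotone under weak dominance. Thus $\ell$ never decreases, and there are three possibilities for an offspring.

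- Its level is less than $\ell$. Then the leaders do not change.
- Its level is greater than $\ell$. Then it is inserted, and $\kappa\Psi_u$ grows by at least $1$.
- Its level equals $\ell$. Then no non-leader dominates it, and it can only remove leaders with its own profile. Hence $h$ does not decrease, and $\kappa\Psi_u$ falls by at most $\kappa$.

*Parents that are not leaders.* We show that each contributes at least $0$ to the drift. If $h\ge M$, then $a\ge h\ge M$ also holds after any step that preserves $\ell$, and there is no loss.

Let $h<M$, and let $p$ be the probability that the offspring has level $\ell$. By Lemma 3 and (2), it has the profile of some leader with probability at most
$$\frac{32Mp}{\delta m-1}\le\frac{p}{2M\kappa}.$$
So with probability at least $p/2$, it has level $\ell$ and a new profile. In that case it is incomparable with all leaders, it is inserted, and $h$ grows by one. The contribution of this parent is at least
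$$\frac p2\cdot\frac1M-\frac{p}{2M\kappa}\cdot\kappa=0 .$$

*Parents that are leaders.* Let $x$ be a leader. Fix a set $A$ of $\min\{a,M\}$ leaders that contains $x$. For each $x'\in A\setminus\{x\}$, choose one block in which $x'$ has more ones than $x$ and one in which it has fewer. Let $U$ be the union of these blocks, so that $|U|\le2M\rho^4n$.

If no bit of $U$ flips, the offspring is incomparable with all members of $A\setminus\{x\}$, and they survive. The parent either survives or is replaced by the offspring. So either $\ell$ grows or $\min\{a,M\}$ does not decrease, and there is no loss. By (2), the expected loss is therefore at most $2M\rho^4\kappa\le\delta\rho/24$.

The open blocks of $x$ contain at least $\delta mb/4=\delta\rho n/4$ zeros. With probability at least $\delta\rho/(4e)\ge\delta\rho/12$, one of them flips and no other bit does, which raises $\ell$. After subtracting the loss, $x$ contributes at least $\delta\rho/24$. If $a\ge M$, the leaders together contribute at least $1\ge\gamma$, and we are done.

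If $a<M$, then $A$ contains all leaders. Consider the event that

- at least one zero and at least one one flip,
- no marked bit and no bit of $U$ flips, and
- no two flipped bits lie in the same block.

The last condition fails with probability at most $\sum_i|B_i|^2/n^2\le\rho^4$. By (3), the event has probability at least
$$\gamma-O(\delta)-\rho-2M\rho^4-\rho^4=\gamma-O(\delta).$$
It is disjoint from the one-bit flips considered above. On this event, the offspring has level $\ell$ and is incomparable with all leaders, including $x$. Thus $a$ grows by one and $\psi(a)$ grows by $1/a$. Summing over the $a$ leaders proves the claim. □

Lemma 4 assumes nothing about the size of the population. Moreover, the target occurs only in the analysis. We can therefore apply the lemma to the same run with many different targets.

*Proof of Theorem 2.* Let $R:=\lfloor b/8\rfloor\ge b/16$ and
$$\mathcal U:=\{\lceil b/2\rceil,\dots,\lceil b/2\rceil+R-1\}^m .$$
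For each $u\in\mathcal U$, an observer follows the run. It keeps a counter $r$, initially $0$, and uses the target $u+r\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Before each step of the algorithm, it acts as follows.

1. If $P$ has an unbalanced member, the observer *aborts*.
2. Otherwise, it repeats the following as long as $r<R$ and some leader has fewer than $\delta m$ open blocks. It picks such a leader $x_r$, called a *witness*, records
$$s_r:=|\{j\le m: c_j(x_r)>u_j+r\}|,$$
and increases $r$ by one.
3. If $r=R$, the observer stops.

For $r<R$, all entries of the target are at most $3b/4$. Hence Lemmas 2 and 4 apply to every step that the observer follows.

*Witnesses exceed their targets in few blocks.* Fix $u$. Let $T$ be the number of steps until the observer stops or aborts, let $\tau$ be their total duration, and let $S$ be the sum of the recorded values $s_r$. Since $1^n$ is unbalanced, $T$ is at most the optimization time. By Theorem 1, it has finite expectation.

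Consider $\Psi_{u+r\mathbf 1}(P)$ over the course of the observation. Initially it is at least $\sum_{j\le m}\min\{c_j(x),b/2\}$ for a uniformly random $x$. Since $\mathrm E|c_j(x)-b/2|\le\sqrt b/2$, its initial expectation is, by (2), at least
$$m(b-\sqrt b)/2\ge(1-\delta)\rho n/2 .$$
By (4) and Lemma 4, the steps of the algorithm increase it by at least $\alpha\,\mathrm E\tau$ in expectation. When the counter moves from $r$ to $r+1$, the level of $x_r$ grows by $s_r$, so the potential grows by at least $s_r-1$.

At the end, the potential is at most $\ell^*+1$, where $\ell^*$ is the final maximum level. Using $R+1\le b\le\delta\rho n$, we obtain
$$\alpha\,\mathrm E\tau+\mathrm ES\le \mathrm E\ell^*-\rho n/2+2\delta\rho n. \tag{5}$$

We bound $\ell^*$ in two ways. First, $\ell^*\le mb=\rho n$, so (5) gives
$$\mathrm E\tau=O(\lambda\rho n). \tag{6}$$
Second, $\ell^*\le\max_{x\in P_T}\sigma(x)\le\Phi(P_T)$. Since $\mathrm E\Phi(P_0)=\rho n/2$, Lemma 2 and (4) give $\mathrm E\ell^*\le\rho n/2+\beta\,\mathrm E\tau$. Substituting this into (5) and using $\beta-\alpha=O(\delta/\lambda)$ yields
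$$\mathrm ES\le(\beta-\alpha)\,\mathrm E\tau+2\delta\rho n=O(\delta\rho n)=O(\delta mR). \tag{7}$$

*Aborting is unlikely.* We always have $\Gamma\ge0$, and $\Gamma(P_T)\ge\delta n$ if the observer aborts. By Lemma 2, (4), and (6),
$$\mathrm E\,\Gamma(P_T)\le\sqrt n/2+6\,\mathrm E\tau=O(\lambda\rho n).$$
By Markov's inequality, the observer aborts with probability $O(\lambda\rho/\delta)=O(\delta)$.

*Counting the witnesses.* Let $X_u:=1$ if the observer of $u$ aborts, and $X_u:=S/(mR)$ otherwise. We have shown that $\mathrm EX_u\le C_1\delta$ for an absolute constant $C_1$. With probability at least $1/2$, the average of $X_u$ over $u\in\mathcal U$ is thus at most $2C_1\delta$. Fix a run with this property.

At least $R^m/2$ vectors $u$ satisfy $X_u\le4C_1\delta<1$. For each of them, the observer does not abort, so all its witnesses are created before $1^n$. One of these witnesses has $s_r\le4C_1\delta m$. It also has fewer than $\delta m$ open blocks. With $\varepsilon:=(4C_1+1)\delta$, it follows that
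$$c_j(x_r)=u_j+r\quad\text{for all but at most }\varepsilon m\text{ marked blocks }j. \tag{8}$$

A fixed solution satisfies (8), for some $r$, for at most $R\cdot2^m\cdot R^{\varepsilon m}$ vectors $u$. Indeed, $u$ is determined by $r$, the set of exceptional blocks, and its entries on that set. The number of distinct solutions created before $1^n$ is therefore at least
$$\frac{R^{(1-\varepsilon)m-1}}{2^{m+1}}\ \ge\ \frac{R^{(1-\varepsilon-\delta)m}}{4^m}\ \ge\ \Bigl(\frac R{16}\Bigr)^{(1-\varepsilon-\delta)m}.$$
Here we used $\delta m\ge1$ and $\varepsilon+\delta\le1/2$. Since $R\ge b/16$, the theorem follows with $C:=4C_1+2$. □

The marked blocks must contain a small fraction of the bits, but they may account for almost all objectives. This gives our main result.

**THEOREM 3.** *There are constants $k_0$ and $C'$ such that the following holds for all $k\ge k_0$ and $n\ge k^2$. There is an agreeing linear problem with $k$ objectives, first objective* ONEMAX, *and weights in $\{1,n+1\}$ on which, with probability at least $1/2$, the optimization time of Global SEMO is at least*
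$$\Bigl(\frac n{k^2}\Bigr)^{\left(1-C'\frac{\ln\ln k}{\ln k}\right)k}.$$

*Proof.* Use BLOCKS with $m:=k-1-\lceil k^{9/10}\rceil$ marked blocks of size $b:=\lfloor nk^{-6/5}\rfloor$. Distribute the remaining bits as evenly as possible over $\lceil k^{9/10}\rceil$ further blocks.

For large $k$, we have $k^{-1/5}/2\le\rho\le k^{-1/5}\le\rho_0$ and $b\ge k^{4/5}/2\ge1/\rho$. Every block has size at most $2nk^{-9/10}\le\rho^4n$. So Theorem 2 applies, with $\delta=O(\ln\ln k/\ln k)$. The claim follows from $m=k-O(k^{9/10})$ and $b/256\ge n/k^2\ge1$. □

Unequal block sizes are needed only for the leading constant in the exponent. The slowdown also occurs for the most symmetric choice.

**THEOREM 4.** *There are constants $q_0$ and $\eta>0$ such that the following holds. Let* BLOCKS *have $q$ blocks of equal size, where $q_0\le q\le\eta n$. Then, with probability at least $1/2$, the optimization time of Global SEMO is at least $(n/q)^{\eta q}$.*

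*Proof.* We may assume that $\rho_0$ is so small that $C\delta\le1/2$ in Theorem 2. Mark $m:=\lfloor\rho_0q\rfloor$ blocks. For large $q_0$, we have $\rho_0/2\le\rho\le\rho_0$ and $b=n/q\le\rho^4n$. For small $\eta$, we have $b\ge\max\{1/\rho,256^2\}$. Theorem 2 gives the bound $(b/256)^{m/2}\ge b^{m/4}\ge b^{\rho_0q/8}$, and it remains to take $\eta\le\rho_0/8$. □

We can now compare the upper and lower bounds.

**COROLLARY 1.** *Let $T(n,k)$ be the supremum of the expected optimization time of Global SEMO over all agreeing linear problems with $n$ bits and $k$ objectives. Let $T_W(n,k)$ be the same supremum for integer weights at most $W$.*

*(a) If $k\to\infty$, $k=n^{o(1)}$, and $n+1\le W=n^{O(1)}$, then $T_W(n,k)=n^{(1+o(1))k}$.*

*(b) If $k_0\le k\le n^{1/3}$, then $T(n,k)=n^{\Theta(k)}$.*

*(c) $T(n,k(n))$ is polynomially bounded in $n$ if and only if $k(n)$ is bounded.*

*Proof.* Take $k_0$ so large that the exponent in Theorem 3 is at least $k/2$. Then (a) and (b) follow from Theorems 1 and 3. For (c), bounded $k$ is covered by Theorem 1. Repeating an objective does not change the algorithm, so $T(n,k)$ is non-decreasing in $k$. For unbounded $k(n)$, we can therefore apply (b) with $\min\{k(n),\lfloor n^{1/3}\rfloor\}$ objectives. □

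## 6. COPING WITH MANY OBJECTIVES

In the experiments of Wagner, Beume, and Naujoks [16], hypervolume-based selection coped well with many objectives. We show that on agreeing linear problems with polynomially bounded integer weights, it avoids the exponential dependence on $k$. Unlike the guarantees in [17], our bound does not require the population to be able to hold a largest incomparable set.

We use two known results.

- *Loomis–Whitney inequality* [14]. If a finite union of boxes in $\mathbb R^k$ has volume $H$, and its projection along the $i$th axis has $(k-1)$-dimensional volume $H_i$, then $H^{k-1}\le\prod_iH_i$. For $k=1$, we put $H_1=1$.
- *Multiplicative drift theorem* [6]. Let a process $X_t$ take finitely many values in $\{0\}\cup[s_{\min},s_{\max}]$, where $s_{\min}>0$. If its conditional expected decrease is always at least $pX_t$, then it reaches $0$ in expected time at most $(1+\ln(s_{\max}/s_{\min}))/p$.

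**THEOREM 5.** *For every $\mu\ge1$ and every agreeing linear problem with weights in $\{1,\dots,W\}$, the expected optimization time of the SMS-EMOA is at most*
$$\mu+e\mu kn\bigl(1+2\ln(nW+1)\bigr).$$

*Proof.* Rescale the objectives to $\hat f_i:=(f_i+1)/(f_i(1^n)+1)$, with weights $\hat w_{ij}$. Let $H$ be the volume of the region $\bigcup_{x\in P}\prod_i[0,\hat f_i(x)]$. It is proportional to the hypervolume.

The value of $H$ never decreases. If there are several fronts, the deleted member is dominated and contributes no volume. If there is only one front, the algorithm loses no more than it would by deleting the offspring.

For $x\in P$ and a zero position $j$ of $x$, let $G(x,j)$ be the volume added by the offspring that differs from $x$ only in bit $j$. This offspring dominates its parent. Hence there are several fronts, and the gain $G(x,j)$ is retained in full.

By the Loomis–Whitney inequality, there is an $i$ with $H_i\ge H^{1-1/k}$. Consider a line parallel to the $i$th axis that meets the region. Among the members whose boxes meet this line, let $x$ maximize $\hat f_i$. Inside the unit cube, the uncovered part of the line has length
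$$1-\hat f_i(x)=\sum_{j:\,x_j=0}\hat w_{ij}.$$
Flipping the zero $j$ of $x$ covers a new piece of length $\hat w_{ij}$ on this line. Integrating over all such lines gives $\sum_{x,j}G(x,j)\ge H_i-H$. Consequently,
$$\sum_{x,j}\ln\Bigl(1+\frac{G(x,j)}H\Bigr)\ \ge\ \ln\Bigl(1+\sum_{x,j}\frac{G(x,j)}H\Bigr)\ \ge\ \ln\frac{H_i}H\ \ge\ \frac1k\ln\frac1H .$$

Each pair $(x,j)$ occurs with probability at least $1/(e\mu n)$. Thus $X:=\ln(1/H)$ decreases in expectation by at least $X/(e\mu kn)$ per step. We have $X=0$ if $1^n\in P$. Otherwise, all values $\hat f_i(x)$ with $x\in P$ lie between $1/(nW+1)$ and $1-1/(nW+1)$, so that
$$\frac k{nW+1}\le X\le k\ln(nW+1).$$
The multiplicative drift theorem gives the claim, where the term $\mu$ accounts for the initialization. □

As usual, this bound counts evaluations and does not include the cost of computing hypervolumes.

## 7. CONCLUSIONS

We have separated the loss of guidance caused by additional objectives from the growth of the Pareto front. For Global SEMO, the loss of guidance alone can cost $n^{(1-o(1))k}$ steps, even when all objectives are linear and have the same unique optimum. For polynomially bounded integer weights, $k\to\infty$, and $k=n^{o(1)}$, this exponent is asymptotically the worst possible. A small Pareto front is therefore no guarantee that additional objectives are harmless.

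The lower bound is specific to the algorithm. It relies on keeping all non-dominated objective vectors, selecting parents uniformly, and flipping several bits at once. Theorem 5 shows that a different selection scheme removes the difficulty on these instances.

Our lower bounds need the number of objectives to exceed a large constant, which we have not optimized. They do not settle the worst case for two or three objectives. For arbitrary real weights, the worst-case exponent remains between $(1-o(1))k$ and $2k$. It is also open how the NSGA-II and SPEA2 behave on agreeing linear problems when their populations are too small to keep all non-dominated solutions.
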